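# Sharp knot thresholds and exact error limits for penalized likelihood estimation of the gap time hazard

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalized likelihood estimate of a gap time hazard is known to keep its convergence rate when it is computed with one basis function per observed event. We determine what happens when only $q$ randomly chosen events serve as knots. Follow-up is assumed bounded and the reproducing kernel continuous on a compact domain. The rate is kept once $q$ has the order of a power-type bound on the maximal leverage, with no extra logarithmic factor. For splines with an event density bounded above and below, this is the order of the effective dimension. For full tensor product splines in gap time and at least one continuous covariate, with such a density, we obtain explicit limits for the variance part of the loss when $q$ is proportional to the effective dimension and that dimension is small relative to the square root of the sample size. These are the limits of the whole loss when the smoothing bias is negligible. For splines without covariates and polynomially vanishing follow-up probability, we find the exact order of $q$ needed to keep the rate.

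**Keywords** Penalized likelihood · Recurrent event · Gap time hazard function · Random knots · Tensor product spline · Asymptotic convergence rate

## 1 Introduction

Studies of repeated tumors, infections or machine failures often ask how the risk of the next event depends on covariates and on the time since the last event. Extending the single event theory of Gu (1996), Du (2009) estimated the logarithm of this gap time hazard by penalized likelihood. His main theorem gives the rate $O_p(N^{-1}\lambda^{-1/r}+\lambda^p)$, where $N$ counts the gaps, $\lambda$ is the smoothing parameter, and $r$ and $p$ describe the penalty and the true function. It covers the exact minimizer and the minimizer in a space with one knot at every observed event. It assumes that the estimates stay uniformly bounded and that certain eigenfunctions have bounded fourth moments.

A space of that size is costly, so a random subset of $q$ knots is commonly used. The smoothing spline literature justifies this when $q\lambda^{2/r}\to\infty$; see Gu and Kim (2002), Du and Gu (2006) and Ma et al. (2015). For regression, Meng et al. (2020) reduced the requirement to $q^{1-\delta}\lambda^{1/r}\to\infty$ by choosing space-filling knots. The best general bound we know for uniformly drawn knots is that of Rudi et al. (2015) for least squares. It asks for $q\gtrsim\ell(\lambda)\log(1/\lambda)$, where $\ell(\lambda)$ is the maximal leverage. Marteau-Ferey et al. (2019) treat generalized self-concordant losses, again with a logarithmic factor. Related approximation bounds exist for other algorithms (Krieg 2019) and for dependent knot selection (Dereziński et al. 2020a; Epperly 2026). These results do not give the actual error of a spline estimate with a minimal number of uniformly drawn knots.

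In this article we strengthen the theorem of Du (2009) in three ways, assuming bounded follow-up and a continuous kernel on a compact domain.

First, the rate holds once $q$ has the order of a power-type bound on $\ell(\lambda)$. For a cubic spline with $p=2$ and an event density bounded above and below, $N^{1/9}$ knots suffice. The orders quoted above are $N$, $N^{2/9+\delta}$, $N^{1/9+\delta}$ and $N^{1/9}\log N$. The boundedness and fourth moment assumptions are not needed at the rate-optimal $\lambda$.

Second, and this is our main result, we replace the order of the variance term by its exact limit for tensor product splines with such a density. The limit is an explicit function of the density and of the number of knots per effective degree of freedom. Formulas of this kind go back to the learning curve approximations of Sollich (1999). They have been proved for sub-Gaussian sketches (Dereziński et al. 2020b) and under concentration assumptions on the features (Cheng and Montanari 2024; Misiakiewicz and Saeed 2024). Those assumptions are not available for spline kernels. We show that an interaction between continuous variables takes their place.

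Third, for splines without covariates we prove matching lower bounds on $q$. They show how the threshold depends on the censoring distribution near the end of follow-up.

Section 2 sets up the model and states the three theorems, and Sect. 3 discusses their scope. The proofs are in Appendices A–C.

## 2 Penalized likelihood method

### 2.1 Model

There are $n$ independent and identically distributed subjects, with follow-up times $C_i$ bounded by a constant. Subject $i$ contributes observed gaps $X_{ij}$, event indicators $\delta_{ij}$ and covariates $U_{ij}$, which may depend on the earlier history. The point $z=(t,u)$ ranges over a compact metric space $\mathcal Z=\mathcal T\times\mathcal U$. While a subject is observed, its intensity in calendar time is $e^{\eta_0(t,u)}$, where $t$ is the time since the last recurrence and $u$ is the current covariate.

Define random measures on $\mathcal Z$ by
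$$\int f\,d\mathsf N_i=\sum_j\delta_{ij}f(X_{ij},U_{ij}),\qquad \int f\,d\mathsf A_i=\sum_j\int_0^{X_{ij}}(fe^{\eta_0})(t,U_{ij})\,dt,$$
and put $\mathsf M_i=\mathsf N_i-\mathsf A_i$. The function $\eta_0$ will be bounded, so $\mathsf A_i(\mathcal Z)$ is bounded and $\mathsf N_i(\mathcal Z)$ has moments of all orders. For bounded $f$, the integral $\int f\,d\mathsf M_i$ is the final value of a martingale in calendar time (cf. Peña et al. 2001). Hence
$$E\int f\,d\mathsf M_i=0,\qquad E\Big(\int f\,d\mathsf M_i\Big)^2=E\int f^2d\mathsf A_i.\tag{1}$$

Let $N$ be the total number of gaps and $\bar N=EN$. Then $\bar N$ is proportional to $n$ and $N/\bar N\to1$ in probability. The event measure is $\mu=(n/\bar N)E\mathsf A_1$, with total mass $\bar\mu\le1$. Put
$$V(f,g)=\int fg\,d\mu,\qquad \mathrm{SKL}(\eta_0,\eta)=\int(e^{\eta-\eta_0}-1)(\eta-\eta_0)\,d\mu,$$
and $V(f)=V(f,f)$. These are the losses of Du (2009), with his weight $m(u)S(t,u)$ read as the density of gaps at risk.

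### 2.2 Estimation

Let $\mathcal H=\mathcal N_J\oplus\mathcal H_J$ be a reproducing kernel Hilbert space on $\mathcal Z$. The penalty $J$ vanishes on the finite dimensional space $\mathcal N_J$ and is the squared norm on $\mathcal H_J$, which has kernel $R_J$. Write $\xi_z=R_J(z,\cdot)$. The penalized likelihood is
$$\mathcal L(\eta)=-\frac1N\sum_{i,j}\Big\{\delta_{ij}\eta(X_{ij},U_{ij})-\int_0^{X_{ij}}e^{\eta(t,U_{ij})}dt\Big\}+\frac\lambda2J(\eta).\tag{2}$$

The *knots* are a simple random sample of $q$ observed event points $(X_{ij},U_{ij})$. All event points are used if there are at most $q$. Let
$$\mathcal H_q=\mathcal N_J\oplus\mathrm{span}\{\xi_z: z\text{ is a knot}\},$$
and let $\hat\eta$ and $\hat\eta_q$ minimize (2) in $\mathcal H$ and $\mathcal H_q$. The sequences $\lambda=\lambda_n$ and $q=q_n\ge1$ are nonrandom. The choice $q=\infty$ gives the estimate $\hat\eta^*$ of Du (2009).

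**Example 1** (Polynomial spline) Take $\mathcal Z=[0,1]$ and $J(f)=\int(f^{(m)})^2$ with $m\ge1$. In terms of the scaled Bernoulli polynomials $k_\nu$, the kernels of $\mathcal N_J$ and $\mathcal H_J$ are
$$R_0=\sum_{\nu<m}k_\nu\otimes k_\nu,\qquad R_1=k_m\otimes k_m+R_{\rm per},$$
where
$$R_{\rm per}(t,t')=(-1)^{m-1}k_{2m}(|t-t'|)=\sum_{j\ne0}|2\pi j|^{-2m}e^{2\pi\mathrm ij(t-t')}.$$
See Gu (2013, Chapter 2). The cubic spline has $m=2$. □

**Example 2** (Tensor product spline) Take $\mathcal Z=[0,1]^D$, with gap time and $D-1$ continuous covariates. Let $\mathcal N_J$ have kernel $R_0^{\otimes D}$, and let
$$R_J=\sum_{\iota\in\{0,1\}^D\setminus\{0\}}\theta_\iota R_{\iota_1}\otimes\cdots\otimes R_{\iota_D}$$
with fixed $\theta_\iota>0$. Write $\theta=\theta_{(1,\dots,1)}$ and
$$\Lambda(s)=\frac{(\theta/s)^{1/2m}\{\log(e/s)\}^{D-1}}{\pi^D(2m)^{D-1}(D-1)!},\qquad0<s\le1.$$
Here and below, $1/2m$ means $1/(2m)$. □

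### 2.3 Asymptotic convergence

The following condition is assumed throughout.

**Condition 1:** $\mathcal H$ is infinite dimensional, has a continuous kernel and contains $\eta_0$. Also, $V(f)>0$ for every nonzero $f\in\mathcal H$.

For each $s>0$, the norm $\|f\|_s^2=(V+sJ)(f)$ is then equivalent to the norm of $\mathcal H$, and $V$ is completely continuous. So there is a complete system $\zeta_\nu$ with $V(\zeta_\nu,\zeta_{\nu'})=\delta_{\nu\nu'}$ and $J(\zeta_\nu,\zeta_{\nu'})=\rho_\nu\delta_{\nu\nu'}$, where $0\le\rho_\nu\uparrow\infty$. Write $f_\nu=V(f,\zeta_\nu)$. The other conditions correspond to those of Du (2009) and are used only where stated.

**Condition 2:** $\liminf_\nu\rho_\nu/\nu^r>0$ for some $r>1$.

**Condition 3:** The estimates exist with probability tending to one, and their supremum distance from $\eta_0$ is $O_p(1)$.

**Condition 4:** $\sup_\nu\int\zeta_\nu^4\,d\mu<\infty$.

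**Condition 5:** $\sum_\nu\rho_\nu^p\eta_{0,\nu}^2<\infty$ for a given $p\in[1,2]$.

Define the leverage, the effective dimension and the smoothing bias by
$$\ell_s(z)=\sup_{f\ne0}\frac{f(z)^2}{\|f\|_s^2}=\sum_\nu\frac{\zeta_\nu(z)^2}{1+s\rho_\nu},\qquad d(s)=\sum_\nu\frac1{1+s\rho_\nu},$$
$$b_s(f)^2=\sup_{h\ne0}\frac{s^2J(f,h)^2}{\|h\|_s^2}=\sum_\nu\frac{s^2\rho_\nu^2f_\nu^2}{1+s\rho_\nu}.$$
Put $\ell(s)=\sup_z\ell_s(z)$, $b(s)=b_s(\eta_0)$ and
$$\varepsilon_n^2=d(\lambda)/\bar N+b(\lambda)^2.$$
We have $d(s)=\int\ell_s\,d\mu\le\ell(s)$ and $b(s)^2\le sJ(\eta_0)$. Conditions 2 and 5 give $d(\lambda)=O(\lambda^{-1/r})$ and $b(\lambda)^2=O(\lambda^p)$.

As $s\downarrow0$, the continuous functions $s\ell_s(z)$ decrease to zero. By Dini's theorem,
$$s\,\ell(s)\to0.\tag{3}$$
Fix $\alpha\in(0,1]$ and $\gamma\ge0$ such that
$$\ell(s)\le C\,L(s),\qquad L(s)=s^{-\alpha}\{\log(e/s)\}^\gamma,\qquad0<s\le1.\tag{4}$$
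The choice $\alpha=1$, $\gamma=0$ is always possible. In the two examples, if $\mu$ has a density bounded away from zero and infinity, then $\ell(s)\asymp d(s)\asymp\Lambda(s)$ and we may take $L\asymp\Lambda$. These orders are familiar (Lin 2000; Gu 2013), and Appendix B verifies them for $D\ge2$.

**Theorem 1** *Assume Condition 1 and (4). Suppose that $\lambda\to0$ and*
$$\ell(\lambda)d(\lambda)/n\to0.\tag{5}$$

*(i) Let $\liminf q/L(\lambda)>0$. With probability tending to one, $\hat\eta$ and $\hat\eta_q$ exist and are unique. For either estimate $\eta$,*
$$(V+\lambda J)(\eta-\eta_0)=O_p(\varepsilon_n^2),\qquad\mathrm{SKL}(\eta_0,\eta)=O_p(\varepsilon_n^2).$$
*Under Conditions 2 and 5, both losses are $O_p(N^{-1}\lambda^{-1/r}+\lambda^p)$. The bounds also hold if (5) is replaced by Conditions 2–4 and $n\lambda^{2/r}\to\infty$.*

*(ii) Suppose in addition to (5) that $\alpha<1$ and $d(s)\asymp L(s)$. If $q/d(\lambda)\to\infty$, then*
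$$\frac{(V+\lambda J)(\hat\eta_q-\hat\eta)}{(V+\lambda J)(\hat\eta-\eta_0)}\to0\quad\text{in probability}.\tag{6}$$
*When $b(\lambda)^2=O(d(\lambda)/n)$, the condition $q/d(\lambda)\to\infty$ is also necessary for (6).*

With $q=\infty$, the last sentence of (i) recovers the theorem of Du (2009) in the present setting. Under Condition 2, (3) shows that (5) holds at the rate-optimal $\lambda\asymp n^{-r/(pr+1)}$ for every $p\in[1,2]$. Conditions 3 and 4 are therefore not needed there. Their removal uses a standard convexity argument, of the kind used by Huang and Su (2021).

### 2.4 Exact limits

Theorem 1 singles out the range $q\asymp d(\lambda)$, in which the rate is kept but the choice of knots still affects the estimate. To describe this range, define for $\omega>0$
$$F(\omega)=\int_0^\infty\frac{\omega(1+x^{2m})\,dx}{x^{4m}+\omega(1+x^{2m})},\qquad G(\omega)=\int_0^\infty\frac{\omega\,dx}{x^{4m}+\omega(1+x^{2m})}.$$
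Both functions are smooth and have positive derivatives. The function $F$ maps $(0,\infty)$ onto itself, and $G$ increases to $I_m=\int_0^\infty(1+x^{2m})^{-1}dx$. If $\mu$ has density $\varphi$, let
$$\Psi(c)=\int\varphi^{1/2m}\,(G\circ F^{-1})\Big(\frac{c\,\varphi^{1-1/2m}}{\bar\mu}\Big)\,dz,\qquad\Psi(\infty)=I_m\int\varphi^{1/2m}dz.$$

**Theorem 2** *In Example 2, let $D\ge2$ and $\eta_0\in\mathcal H$, and let $\varphi$ be bounded away from zero and infinity. Write $\Lambda=\Lambda(\lambda)$. Suppose that $\lambda\to0$, $\Lambda^2/n\to0$ and $q/\Lambda\to c\in(0,\infty]$. Then $d(\lambda)/\Lambda\to\Psi(\infty)$, and*
$$\begin{aligned}
(V+\lambda J)(\hat\eta_q-\eta_0)&=\{\Psi(c)+o_p(1)\}\frac\Lambda N+O_p(b(\lambda)^2),\\
\mathrm{SKL}(\eta_0,\hat\eta_q)&=\Big\{\frac{(2m-1)\Psi(c)+c\Psi'(c)}{2m}+o_p(1)\Big\}\frac\Lambda N+O_p(b(\lambda)^2),\\
(V+\lambda J)(\hat\eta_q-\hat\eta)&=\{\Psi(\infty)-\Psi(c)+o_p(1)\}\frac\Lambda N+O_p(b(\lambda)^2).
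\end{aligned}$$
*At $c=\infty$ the term $c\Psi'(c)$ is read as zero, and the first two formulas hold for $\hat\eta$ as well.*

Under Condition 5, the bias terms are negligible if $\lambda^p=o(\Lambda/n)$. If $p<2$, dominated convergence gives $b(\lambda)^2=o(\lambda^p)$. The bias terms are then also negligible at the choice $\lambda^p\asymp\Lambda/n$, which balances the two terms of the usual bound. In these cases Theorem 2 gives the exact limits of all three losses.

For an illustration, take $\varphi$ constant and the bias negligible. If $q/d(\lambda)\to F(\omega)/I_m$, the ratio in (6) tends to $1-G(\omega)/I_m$. Direct integration gives
$$F(4)=2^{1/2m}(1+1/2m)I_m,\qquad G(4)=2^{1/2m}(1-1/2m)I_m.$$
For cubic splines, about $1.49$ knots per effective degree of freedom thus give a limiting ratio of about $0.108$.

### 2.5 Necessary number of knots

The event density vanishes at the longest gap times when few subjects are followed to the end of the study. The next theorem shows that the leverage bound of Theorem 1 is sharp in this case too.

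**Theorem 3** *In Example 1, let the gaps be independent with log hazard $\eta_0$. Let $C_i\le1$ be independent of the gaps, with $P(C_i\ge t)\asymp(1-t)^a$ on $[0,1)$ for some $a\ge0$. Put $r=2m$, fix $p\in[1,2]$, and let $\lambda\asymp n^{-r/(pr+1)}$.*

*(i) The rate $V(\hat\eta_q-\eta_0)=O_p(\lambda^p)$ holds for every $\eta_0\in\mathcal H$ satisfying Condition 5 if and only if*
$$\liminf q\,\lambda^{(a+1)/(r+a)}>0.$$

*(ii) If $q\lambda^{1/r}\to0$, there is such an $\eta_0$ for which no estimate with $q$ knots attains this rate, however the knots are placed.*

For a cubic spline with $p=2$, the threshold is $N^{1/9}$ when $a=0$ and $N^{8/45}$ under uniform censoring. When $a>2$ it exceeds the customary $N^{2/9}$ by a power of $N$.

## 3 Discussion

For splines with a density bounded above and below, the effective dimension governs the number of random knots. Any fixed fraction of it keeps the rate. A diverging multiple reproduces the full estimate, and is needed for this unless the bias dominates. Theorem 2 describes the transition for tensor product splines.

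Theorem 2 bounds the bias term but does not identify its constant. Its proof uses $D\ge2$ in an essential way, and some of the terms it neglects are smaller only by a logarithmic factor. We make no claim about the accuracy of the limits in small samples. Smoothing parameters chosen from the data, frailties and unbounded follow-up are not covered.

## Appendix A: proof of asymptotic convergence

Below, $C$ denotes constants that do not depend on $n$, and $\mathrm{dist}_s$ is distance in $\|\cdot\|_s$.

**Step 1: Linearization.**

Let $V_{\mathsf N}(f,g)=N^{-1}\sum_i\int fg\,d\mathsf N_i$, and define $V_{\mathsf A}$ in the same way.

**Lemma 1** *If $s=s_n$ satisfies $n^{-1}\int\ell_s^2d\mu\to0$, then $V_{\mathsf N}-V$ and $V_{\mathsf A}-V$ have norm $o_p(1)$ as bilinear forms on $(\mathcal H,\|\cdot\|_s)$.*

*Proof* We may replace $N$ by $\bar N$, which makes both forms unbiased for $V$. By (1) and the bound on $\mathsf A_1(\mathcal Z)$, the variables $\int f\,d\mathsf A_1$ and $\int f\,d\mathsf N_1$ have second moments at most $C\int f^2d\mu$. Apply this to the products of pairs from the orthonormal basis $\zeta_\nu/(1+s\rho_\nu)^{1/2}$, and sum. The expected squared Hilbert–Schmidt norm of either difference is at most $Cn^{-1}\int\ell_s^2d\mu$. □

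We always have $\int\ell_\lambda^2d\mu\le\ell(\lambda)d(\lambda)$, and Condition 4 gives $\int\ell_\lambda^2d\mu\le Cd(\lambda)^2$. So Lemma 1 applies to every $s\ge\lambda$ under either set of hypotheses in Theorem 1.

Define an operator $B$ and elements $w_i,w,\eta_\lambda,\tilde\eta$ of $\mathcal H$ by
$$\langle Bf,h\rangle_\lambda=V(f,h),\qquad\langle w_i,h\rangle_\lambda=\int h\,d\mathsf M_i,$$
$$w=\bar N^{-1}\sum_iw_i,\qquad\eta_\lambda=B\eta_0,\qquad\tilde\eta=\eta_\lambda+w.$$
The eigenvalues of $B$ are $(1+\lambda\rho_\nu)^{-1}$. By (1), $w$ has mean zero and covariance operator $B/\bar N$. Also $\|\eta_\lambda-\eta_0\|_\lambda=b(\lambda)$, so $E\|\tilde\eta-\eta_0\|_\lambda^2=\varepsilon_n^2$.

**Lemma 2** *Let $\mathcal G$ be a random closed subspace with $\mathrm{dist}_\lambda(\eta_0,\mathcal G)=O_p(\varepsilon_n)$, and let $\Pi$ be the orthogonal projection on $\mathcal G$ in $\|\cdot\|_\lambda$. Under (5), with probability tending to one, $\mathcal L$ has a unique minimizer $\hat\eta_{\mathcal G}$ in $\mathcal G$, and*
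$$\|\hat\eta_{\mathcal G}-\Pi\tilde\eta\|_\lambda=o_p(\varepsilon_n),\qquad\|\hat\eta_{\mathcal G}-\eta_0\|_\infty=o_p(1).$$
*Under either set of hypotheses in Theorem 1, $\|\hat\eta_{\mathcal G}-\eta_0\|_\lambda=O_p(\varepsilon_n)$.*

*Proof* The derivative of $\mathcal L$ at $\eta=\eta_0+f$ in the direction $h$ is
$$\langle\eta-\tilde\eta,h\rangle_\lambda+\Big(1-\frac{\bar N}N\Big)\langle w,h\rangle_\lambda+(V_{\mathsf A}-V)(f,h)+\frac1N\sum_i\int(e^f-1-f)h\,d\mathsf A_i.\tag{7}$$
If $\|f\|_\infty\le1$, the last term is at most $\|f\|_\infty\{V_{\mathsf A}(f)V_{\mathsf A}(h)\}^{1/2}$ in absolute value. By (3) and (5), $\ell(\lambda)\varepsilon_n^2\to0$. Hence, for each fixed $K$, we have $\|f\|_\infty\to0$ uniformly on $\|f\|_\lambda\le K\varepsilon_n$. On that ball, the last three terms of (7) are uniformly $o_p(\varepsilon_n)\|h\|_\lambda$.

Now $\|\Pi\tilde\eta-\eta_0\|_\lambda=O_p(\varepsilon_n)$. Fix $\delta>0$ and take $\eta=\Pi\tilde\eta+h$, where $h\in\mathcal G$ and $\|h\|_\lambda=\delta\varepsilon_n$. Then (7) equals $\{\delta^2+o_p(1)\}\varepsilon_n^2$, uniformly in $h$. The continuous convex functional $\mathcal L$ attains its minimum on the ball bounded by this sphere. With probability tending to one, the minimum is interior and hence global in $\mathcal G$. It is unique because $V_{\mathsf A}+\lambda J$ is positive definite. This proves the claims under (5).

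Under Condition 3, put $f=\hat\eta_{\mathcal G}-\eta_0$ and
$$V_*(g,h)=\frac1N\sum_i\int\frac{e^f-1}{f}\,gh\,d\mathsf A_i.$$
By Lemma 1, $V_*+\lambda J$ is equivalent to $\|\cdot\|_\lambda^2$, with constants bounded in probability. For $h\in\mathcal G$, the score equation reads
$$(V_*+\lambda J)(f,h)=(\bar N/N)\langle w,h\rangle_\lambda-\lambda J(\eta_0,h)=O_p(\varepsilon_n)\|h\|_\lambda.$$
Take $h=\hat\eta_{\mathcal G}-\Pi\eta_0$. Since $\|f-h\|_\lambda=O_p(\varepsilon_n)$, it follows that $\|h\|_\lambda=O_p(\varepsilon_n)$. □

**Step 2: Approximation by random knots.**

Earlier proofs control the approximation error for all functions at once. We need it for one function at a time. The projections used below are those of the randomized Kaczmarz method (Strohmer and Vershynin 2009), taken in a metric that changes with time.

**Lemma 3** *There is a constant $C_*$ with the following property. Let $s\to0$ satisfy the hypothesis of Lemma 1, and let $q\ge C_*L(s)$. If $f\in\mathcal H$ depends on the data but not on the draw of the knots, then $\mathrm{dist}_s(f,\mathcal H_q)\le O_p(1)\,b_s(f)$.*

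*Proof* Condition on data for which $|V_{\mathsf N}(h)-V(h)|\le\|h\|_s^2/2$ for all $h$. In this proof, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to the inner product $V_{\mathsf N}+sJ$. List the event points as $z_j$, and put
$$x_j=\frac{\xi_{z_j}}{s\sqrt N},\qquad T=\sum_jx_j\otimes x_j,\qquad Q=\big(R_J(z_j,z_{j'})/N\big)_{j,j'}.$$
The Gram matrix of the $x_j$ is $Q/s+(Q/s)^2$.

Let $f_s$ minimize $V_{\mathsf N}(f-g)+sJ(g)$ over $g\in\mathcal H$. Its normal equation is $V_{\mathsf N}(f-f_s,h)=sJ(f_s,h)$. This gives $\langle f-f_s,h\rangle=sJ(f,h)$, so $|f-f_s|^2\le2b_s(f)^2$. It also gives $f_s=f^0+\sum_jc_jx_j$, with $f^0\in\mathcal N_J$ and $c_j=(f-f_s)(z_j)/\sqrt N$. For $y_0=f-f^0$ we obtain
$$\langle y_0,(I+T)^{-1}y_0\rangle=\min_{c'}\Big\{\Big|y_0-\sum_jc_j'x_j\Big|^2+\sum_jc_j'^2\Big\}\le4b_s(f)^2.\tag{8}$$

For $0\le\tau\le1$, let $A_\tau=\{I+(1-\tau)T\}^{-1}$. Give each $j$ an independent Poisson clock with rate $\langle x_j,A_\tau x_j\rangle$. Start from $y_0$, and whenever clock $j$ rings, replace $y$ by
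$$y-\frac{\langle x_j,A_\tau y\rangle}{\langle x_j,A_\tau x_j\rangle}\,x_j.$$
Between rings, $\langle y,A_\tau y\rangle$ grows at rate $\sum_j\langle x_j,A_\tau y\rangle^2$. A ring of clock $j$ lowers it by $\langle x_j,A_\tau y\rangle^2/\langle x_j,A_\tau x_j\rangle$. It is therefore a martingale, and (8) gives $E|y_1|^2\le4b_s(f)^2$. Moreover, $f-y_1$ lies in the span of $\mathcal N_J$ and those $x_j$ whose clocks rang.

The integrated rate of clock $j$ is
$$\big[\log\{I+Q/s+(Q/s)^2\}\big]_{jj}\le2[\log(I+Q/s)]_{jj}=2\int_s^\infty[Q(Q+v)^{-1}]_{jj}\frac{dv}v.$$
For $v\ge s$,
$$N[Q(Q+v)^{-1}]_{jj}=\sup_{h\in\mathcal H_J}\frac{h(z_j)^2}{(V_{\mathsf N}+vJ)(h)}\le\min\{2\ell(v),C/v\}.$$
Since $\int_s^1L(v)\,dv/v\le L(s)/\alpha$, each clock rings with probability at most $C'L(s)/N$.

Enlarge the set of clocks that rang to an independent sample with common inclusion probability $\min\{1,C'L(s)/N\}$. Its size is at most $2C'L(s)$ with probability tending to one. Given its size it is uniformly distributed, so on this event it can be completed to the sample of knots, provided $C_*=2C'$. Markov's inequality finishes the proof. □

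*Proof of Theorem 1(i)* Take $s=K\lambda$, with a fixed $K\ge1$ so large that $q\ge C_*L(s)$ eventually. Since $b(K\lambda)\le Kb(\lambda)$, Lemma 3 gives
$$\mathrm{dist}_\lambda(\eta_0,\mathcal H_q)=O_p(b(\lambda)).\tag{9}$$
Apply Lemma 2 to $\mathcal H$ and $\mathcal H_q$. The ratio $\mathrm{SKL}(\eta_0,\eta)/V(\eta-\eta_0)$ lies between $\exp(\pm\|\eta-\eta_0\|_\infty)$, which gives the bound on SKL. □

**Step 3: Separating the knots from the noise.**

**Lemma 4** *Write $d=d(\lambda)$. Suppose that $\ell(\lambda)=O(d)$, $d^2/n\to0$ and $q=O(d)$. Then the law of the knots is within $o(1)$, in total variation, of that of $q$ independent draws from $\mu/\bar\mu$. If a contraction $T$ of $(\mathcal H,\|\cdot\|_\lambda)$ and an element $v\in\mathcal H$ are nonrandom or are functions of the knots, then*
$$\|Tw+v\|_\lambda^2=\bar N^{-1}\mathrm{tr}(TBT^*)+\|v\|_\lambda^2+o_p(d/n+\|v\|_\lambda^2).\tag{10}$$

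*Proof* Let $q\le Kd$. Attach independent uniform marks to the events, and take the $q$ events with smallest marks as knots. Flag an event if its mark is below $\varpi=2Kd/(\bar N\bar\mu)$.

Since $E\mathsf N_1(\mathcal Z)^2<\infty$, the flagged events of one subject are within $O(\varpi^2)$ in total variation of a Poisson process with intensity $\varpi E\mathsf N_1$. All flagged events together are therefore within $O(d^2/n)$ of a Poisson process with intensity $2Kd\,\mu/\bar\mu$. As $d\to\infty$, there are at least $q$ of them with probability tending to one. The knots are then a simple random sample of them, which proves the first claim. On the exceptional event, redefine $T$ and $v$ to be zero.

Let $I_i$ indicate that subject $i$ has a flagged event. Generate its marked record by drawing $I_i$, independently drawing one record from each of the two conditional laws, and selecting according to $I_i$. Form a second record from the same unflagged draw, using fresh copies of $I_i$ and of the flagged draw. The second sample has the original law and is independent of $(T,v)$. The two records of a subject differ with probability $O(d/n)$.

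Let $w_i'$ and $w'$ be computed from the second sample. Since $\|w_1\|_\lambda\le\ell(\lambda)^{1/2}(\mathsf N_1+\mathsf A_1)(\mathcal Z)$, we have $E\|w_1\|_\lambda^4\le Cd^2$. By the Cauchy–Schwarz inequality,
$$E\|w-w'\|_\lambda^2=n\bar N^{-2}E\|w_1-w_1'\|_\lambda^2\le C(d/n)^{3/2}=o(d/n).$$
Given $(T,v)$, the variable $\|Tw'\|_\lambda^2$ has mean $\mathrm{tr}(TBT^*)/\bar N$. Its variance is at most $Cd^2/n^3+2\,\mathrm{tr}(B^2)/\bar N^2=o(d^2/n^2)$. The cross term $\langle Tw',v\rangle_\lambda$ has mean zero and variance at most $\|v\|_\lambda^2/\bar N$. This proves (10). □

*Proof of Theorem 1(ii)* Lemma 2 and (10) with $T=I$ give $\|\hat\eta-\eta_0\|_\lambda^2=\{1+o_p(1)\}\varepsilon_n^2$.

Suppose $q/d(\lambda)\to\infty$. Let $s/\lambda\to0$ so slowly that $q\ge C_*L(s)$, $L(s)^2/n\to0$ and $\log s\sim\log\lambda$. We have $\|\cdot\|_\lambda^2\le(\lambda/s)\|\cdot\|_s^2$, and
$$\frac\lambda sEb_s(\tilde\eta)^2=\sum_\nu\frac{\lambda s\rho_\nu^2(\eta_{0,\nu}^2+1/\bar N)}{(1+s\rho_\nu)(1+\lambda\rho_\nu)^2}\le\frac s\lambda\Big\{b(\lambda)^2+\frac{d(s)}{\bar N}\Big\}.$$
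The right side is $o(\varepsilon_n^2)$ because $\alpha<1$. Lemma 3 gives $\mathrm{dist}_\lambda(\tilde\eta,\mathcal H_q)=o_p(\varepsilon_n)$, and Lemma 2 gives (6).

Conversely, suppose $q+\dim\mathcal N_J\le Kd(\lambda)$ along a subsequence. Let $\Pi$ project on $\mathcal H_q$. For a sufficiently small fixed $\delta>0$, Ky Fan's maximum principle and $d\asymp L$ give
$$\mathrm{tr}\{(I-\Pi)B\}\ge\sum_{\nu>Kd(\lambda)}\frac1{1+\lambda\rho_\nu}\ge\delta\{d(\delta\lambda)-Kd(\lambda)\}\ge\delta\,d(\lambda).$$
Apply (10) with $T=I-\Pi$ and $v=T\eta_\lambda$. With probability tending to one, $\mathrm{dist}_\lambda^2(\tilde\eta,\mathcal H_q)\ge\delta d(\lambda)/(2\bar N)$. Since $\|\hat\eta-\tilde\eta\|_\lambda=o_p(\varepsilon_n)$ and $\varepsilon_n^2=O(d(\lambda)/n)$, (6) fails. □

## Appendix B: proof of the exact limits

Put $\beta(y)=y/(1+y)$. For positive trace class operators $S$ and $S'$,
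$$\beta(S+S')-\beta(S)\succeq0,\qquad\mathrm{tr}\{\beta(S+S')-\beta(S)\}\le\mathrm{tr}\,\beta(S').\tag{11}$$
Indeed, with $R=(I+S)^{-1}$ the difference equals $R^{1/2}\beta(R^{1/2}S'R^{1/2})R^{1/2}$, and the eigenvalues of $R^{1/2}S'R^{1/2}$ are at most those of $S'$.

**Step 1: A nonrandom equivalent of the projection.**

We interpolate between a population resolvent and a sample resolvent, as do Cheng and Montanari (2024). A condition on the fourth power of one nonrandom kernel replaces their concentration assumption.

**Lemma 5** *For each $n$, let $\varrho$ be a measure of mass $q\to\infty$, and let $z\mapsto x_z$ be a bounded measurable map into a separable real Hilbert space. Put*
$$T=\int x_z\otimes x_z\,d\varrho,\qquad g_0(z,z')=\langle x_z,(I+T)^{-1}x_{z'}\rangle.$$
*Suppose that, for a fixed $\epsilon\in(0,1)$,*
$$g_0(z,z)\le C\ \text{ a.e.},\qquad\int\{g_0(z,z)-1+\epsilon\}^2d\varrho=o(q),\qquad\iint g_0^4\,d\varrho\,d\varrho=o(q).$$
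*Let $P$ project on the span of the $x_z$ at the points of a Poisson process with intensity $\varrho$. Then, for nonrandom $0\preceq B\preceq I$ and fixed $\delta\in(0,1)$,*
$$E\big|\mathrm{tr}\,B\{P-\beta(T)\}\big|\le\epsilon q+2\,\mathrm{tr}\,\beta(\delta T)+o(q).$$

*Proof* Constants may depend on $\epsilon$ and $\delta$, and all integrals are with respect to $\varrho$. Let the points arrive at rate $\varrho$ during $0\le\tau\le1$. Let $S_\tau$ be $\epsilon^{-1}\sum x_z\otimes x_z$, summed over the arrivals up to time $\tau$. For $\tau\le1-\delta$, put
$$R_\tau=\{I+(1-\tau)T+S_\tau\}^{-1},\qquad g(z,z')=\langle x_z,R_\tau x_{z'}\rangle.$$
We have $R_\tau\preceq\delta^{-1}(I+T)^{-1}$ and $R_\tau TR_\tau\preceq R_\tau/\delta$. Hence $|g|\le C$ and $\int g(z,\cdot)^2\le C$, and the operator with kernel $g$ has norm at most $C$ on $L^2(\varrho)$. By Schur's test, so has the operator with kernel $g^2$.

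Between arrivals, $R_\tau$ has derivative $R_\tau TR_\tau$. An arrival at $v$ changes it by $-R_\tau x_v\otimes R_\tau x_v/\{\epsilon+g(v,v)\}$. Its total drift is thus
$$\int e(v)\,R_\tau x_v\otimes R_\tau x_v,\qquad e(v)=\frac{h(v)}{\epsilon+g(v,v)},\quad h(v)=g(v,v)-1+\epsilon.$$
Define
$$X=\int h^2,\qquad Y=\iint(g-g_0)^4,\qquad\Gamma=\iint g^4\le8Y+o(q).$$

The drift of $h(z)$ is $\int e(v)g(z,v)^2$, which has $L^2$ norm at most $CX^{1/2}$. The squared jumps of $h$ contribute at most $C\Gamma$ to the drift of $X$. So $X$ has drift at most $C(X+\Gamma)$.

The drift of $g(z,z')$ is $\Delta(z,z')=\int e(v)g(z,v)g(v,z')$. It is bounded, and the operator bound on $g$ gives
$$\iint\Delta^4\le C\iint\Delta^2\le C\iint e(v)^2g(v,z')^2\le CX.$$
By Young's inequality, the first order part of the drift of $Y$ is at most $3Y+CX$. The jump of $g$ is at most $C|g(z,v)g(v,z')|$ in absolute value. The rest of the drift of $Y$ is therefore at most
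$$C\iiint\big\{(g-g_0)^2(z,z')\,g(z,v)^2g(v,z')^2+g(z,v)^4g(v,z')^4\big\}.$$
The composition of the kernel $g^2$ with itself has Hilbert–Schmidt norm at most $C\Gamma^{1/2}$. So the first term is at most $C(Y\Gamma)^{1/2}$. The second is at most $C\Gamma$.

Altogether, $X+Y$ starts at $o(q)$ and has drift at most $C(X+Y)+o(q)$. Gronwall's inequality gives $\sup_\tau E(X+Y)=o(q)$.

Since $\|R_\tau x_v\|^2\le g(v,v)\le C$, the process $\mathrm{tr}\,B(R_\tau-R_0)$ has drift at most $C(qX)^{1/2}$ in absolute value. Its jumps are bounded and occur at rate $q$. Writing $R=R_{1-\delta}$, we get
$$E|\mathrm{tr}\,B(R-R_0)|=o(q),$$
and the same holds with $I$ in place of $B$.

Finally, with $S=S_{1-\delta}$,
$$P-\beta(T)=\{P-\beta(S)\}-\{\beta(S+\delta T)-\beta(S)\}-(R-R_0).$$
Both operators in braces are positive. By (11), the second has trace at most $\mathrm{tr}\,\beta(\delta T)$. Also $E\,\mathrm{tr}P\le q$ and $\mathrm{tr}\,\beta(T)=\int g_0(z,z)=(1-\epsilon)q+o(q)$. Taking traces shows that the first has expected trace at most $\epsilon q+\mathrm{tr}\,\beta(\delta T)+o(q)$. Multiply the identity by $B$ and take traces again to obtain the lemma. □

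**Step 2: Counting frequencies.**

From now on the setting is that of Theorem 2. For $\kappa\in\mathbb Z^D$, let $e_\kappa(z)=e^{2\pi\mathrm i\kappa\cdot z}$. Put
$$y_\kappa=(\theta/\lambda)\prod_i|2\pi\kappa_i|^{-2m}$$
if no $\kappa_i$ is zero, and $y_\kappa=0$ otherwise. For $M>1$, let $\Omega_M=\{\kappa:1/M\le y_\kappa\le M\}$. We write $o_M$ for any quantity whose upper limit in absolute value, as $\lambda\to0$, tends to zero as $M\to\infty$.

The classical divisor estimate states that
$$\#\Big\{\kappa:1\le\prod_i|\kappa_i|\le H\Big\}\sim\frac{2^DH(\log H)^{D-1}}{(D-1)!}.\tag{12}$$
Hence $\#\{\kappa:y_\kappa\ge y\}/\Lambda\to y^{-1/2m}$, and this ratio is at most $Cy^{-3/4}$ for $y\le1$. For continuous $f$ with $|f|\le C\beta$, it follows that
$$\frac1\Lambda\sum_\kappa f(y_\kappa)\to\int_0^\infty f(x^{-2m})\,dx,\qquad\frac1\Lambda\sum_{\kappa\notin\Omega_M}\beta(y_\kappa)=o_M.\tag{13}$$

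We next check that $\ell(s)\le C\Lambda(s)$. Higher order reflection followed by a cutoff extends functions on $[0,1]$ to functions of period 3, boundedly in $L^2$ and in the Sobolev norm of order $m$. Apply this extension in each variable. The Cauchy–Schwarz inequality for the resulting Fourier series, together with (12), gives
$$\|f\|_\infty^2\le C\|f\|_s^2\sum_{\kappa\in\mathbb Z^D}\Big\{1+s\prod_i(1+|\kappa_i|)^{2m}\Big\}^{-1}\le C\Lambda(s)\|f\|_s^2.$$

Now we use $D\ge2$. Let $\kappa$ be uniform on $\Omega_M$, with $M$ fixed. Applying (12) to the other $D-1$ coordinates gives
$$\sup_xP(x\le\log|\kappa_i|\le x+1)=O\{1/\log(1/\lambda)\}.\tag{14}$$
Take three independent copies $\kappa,\kappa',\kappa''$, and fix $K>2^DM^{1/m}$. By (14), with probability tending to one, their absolute values in each coordinate differ pairwise by factors of at least $K$. Then $|\kappa_i+\kappa_i'-\kappa_i''|$ is at least half the largest of the three. Compare with a copy that is not the largest in the first coordinate. The product $\prod_i|\kappa_i+\kappa_i'-\kappa_i''|$ is at least $2^{-D}K$ times the product for that copy, whereas products within $\Omega_M$ differ by a factor of at most $M^{1/m}$. Thus
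$$\#\{(\kappa,\kappa',\kappa'')\in\Omega_M^3:\kappa+\kappa'-\kappa''\in\Omega_M\}=o(\Lambda^3).\tag{15}$$

**Step 3: Local spectral asymptotics.**

In this step, operators act on $L^2([0,1]^D)$ and functions act by multiplication. The argument is in the spirit of the eigenvalue asymptotics of Widom (1963). Let $\mathsf R$ have kernel $R_J/\lambda$, and put $\mathsf Y=\varphi^{1/2}\mathsf R\varphi^{1/2}$.

The diagonal $X(z,z)$ of a trace class operator is the density of the measure $E\mapsto\mathrm{tr}(1_EX)$. It respects the operator order, and its $L^1$ norm is at most the trace norm $\|X\|_1$.

**Lemma 6** *Let $\omega(z)$ be measurable and bounded away from zero and infinity, and let $\mathsf K=\beta\{\omega^{1/2}(\mathsf Y+\mathsf Y^2)\omega^{1/2}\}$. As $\lambda\to0$:*

*(a) $|\mathsf K(z,z')|\le C\Lambda$ and $\mathsf K(z,z)\le C\Lambda$ almost everywhere;*

*(b) $\mathsf K(z,z)/\Lambda\to\varphi^{1/2m}F(\omega)$ in $L^1$;*

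*(c) $\iint\mathsf K(z,z')^4dz\,dz'=o(\Lambda^3)$;*

*(d) $\mathrm{tr}\{\omega^{-1/2}\beta(\mathsf Y)\omega^{1/2}\mathsf K\}/\Lambda\to\int\varphi^{1/2m}G(\omega)\,dz$;*

*(e) $d(\lambda)/\Lambda\to\Psi(\infty)$.*

*Proof* Let $y\mapsto f(\cdot,y)$ be continuous from $(0,\infty)$ to $L^\infty$. Say that a uniformly bounded family of operators $X=X_\lambda$ has *symbol* $f$ if
$$\sum_{\kappa\in\Omega_M}\|\{X-f(\cdot,y_\kappa)\}(\chi e_\kappa)\|^2=o(\Lambda)\quad\text{for all }M>1\text{ and }\chi\in L^2.$$
Since $|\Omega_M|=O(\Lambda)$, it suffices to check this for $\chi=e_{\kappa'}$. By a finite net argument, it remains true when $\chi$ depends on $\kappa$ within a fixed compact subset of $L^2$. Symbols therefore add and multiply. By polynomial approximation, they also pass to continuous functions of self-adjoint families. A bounded multiplier is its own symbol, and a bounded family with $\|X\|_{HS}^2=o(\Lambda)$ has symbol zero.

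*The symbol of $\mathsf K$.* Let $\mathsf R^\circ$ have kernel $(\theta/\lambda)R_{\rm per}^{\otimes D}$, so that $\mathsf R^\circ e_\kappa=y_\kappa e_\kappa$. For fixed $\kappa'$, the ratio $y_{\kappa+\kappa'}/y_\kappa$ tends to one as $\min_i|\kappa_i|\to\infty$. By (14), $\beta(\mathsf R^\circ)$ has symbol $\beta(y)$.

The difference $\mathsf R-\mathsf R^\circ$ is a finite sum of positive tensor products. Each has at most $D-1$ factors $R_{\rm per}$, and its other factors have finite rank. By (11) and (12),
$$\|\beta(\mathsf R)-\beta(\mathsf R^\circ)\|_1=O[\lambda^{-1/2m}\{\log(1/\lambda)\}^{D-2}]=o(\Lambda).\tag{16}$$
So $\beta(\mathsf R)$ also has symbol $\beta(y)$.

Let $S\succeq0$ and $Z=\beta(S)$, and let $\chi$ be a positive multiplier bounded away from zero and infinity. Direct algebra gives
$$\beta(\chi S\chi)=\chi Z^{1/2}\{I+Z^{1/2}(\chi^2-1)Z^{1/2}\}^{-1}Z^{1/2}\chi\preceq C\chi Z\chi,$$
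$$\beta(S+S^2)=Z(I-Z+Z^2)^{-1}\preceq\tfrac43Z.$$
The operator in braces is bounded below by $\min(1,\inf\chi^2)$. It follows that $\beta(\mathsf Y)$ has symbol $\beta(\varphi y)$, and that $\mathsf K$ has symbol
$$f(z,y)=\beta\{\omega\varphi y(1+\varphi y)\}.$$
With $\chi=(\omega\varphi)^{1/2}$, it also follows that
$$\mathsf K\preceq C\omega^{1/2}\beta(\mathsf Y)\omega^{1/2}\preceq C'\chi\beta(\mathsf R)\chi.\tag{17}$$
The diagonal of $\beta(\mathsf Y)$ is $\varphi(z)\sup_{h\in\mathcal H_J}h(z)^2/\|h\|_\lambda^2$, which is at most $C\Lambda$. Since $\mathsf K$ is positive, (17) proves (a).

*Truncation.* By (16), the trace of $\chi\beta(\mathsf R)\chi$ is $(\int\chi^2)\sum_\kappa\beta(y_\kappa)+o(\Lambda)$. Its symbol shows that its diagonal Fourier entries over $\Omega_M$ sum to $(\int\chi^2)\sum_{\Omega_M}\beta(y_\kappa)+o(\Lambda)$. Subtracting, and using (13) and (17), we find
$$\mathrm{tr}\,\mathsf K=O(\Lambda),\qquad\sum_{\kappa\notin\Omega_M}\langle e_\kappa,\mathsf Ke_\kappa\rangle=o_M\Lambda.$$
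Let $E_M$ project on the frequencies in $\Omega_M$. Then
$$\|\mathsf K(I-E_M)\|_1\le\|\mathsf K^{1/2}\|_{HS}\|\mathsf K^{1/2}(I-E_M)\|_{HS}=o_M\Lambda.$$
Let $\mathsf K_M$ have kernel $\sum_{\kappa\in\Omega_M}f(z,y_\kappa)e_\kappa(z-z')$. The definition of the symbol and $0\preceq\mathsf K\preceq I$ now give
$$\|\mathsf K-\mathsf K_M\|_1=o_M\Lambda,\qquad\|\mathsf K-\mathsf K_M\|_{HS}^2=o_M\Lambda.\tag{18}$$

*Conclusions.* The diagonal of $\mathsf K_M$ is $\sum_{\Omega_M}f(z,y_\kappa)$. So (13), (18) and a rescaling of $x$ by $\varphi^{1/2m}$ give (b).

The kernels $\mathsf K$ and $\mathsf K_M$ are bounded by $C\Lambda$, uniformly in $M$. Hence (18) gives $\iint|\mathsf K-\mathsf K_M|^4=o_M\Lambda^3$. Since $0\le f\le1$, integration over $z'$ bounds $\iint|\mathsf K_M|^4$ by the count in (15). This proves (c).

In (d), restricting the trace to $\Omega_M$ changes it by $o_M\Lambda$. The operator has symbol $\beta(\varphi y)f(z,y)$, and (13) gives the stated limit.

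The same truncation gives $\mathrm{tr}\,\beta(\mathsf Y)/\Lambda\to\Psi(\infty)$. This trace is the trace of the form $V$ on $(\mathcal H_J,\|\cdot\|_\lambda)$. It differs from $d(\lambda)$ by at most $\dim\mathcal N_J$, which proves (e). □

**Step 4: Proof of Theorem 2.**

First let $c<\infty$. Let $\rho_{q,\nu}$ be the eigenvalues of $J$ with respect to $V$ on $\mathcal H_q$, and put
$$d_q(s)=\sum_\nu(1+s\rho_{q,\nu})^{-1}.$$
This is the trace of $V$ on $(\mathcal H_q,\|\cdot\|_s)$. We claim that
$$d_q(\lambda)/\Lambda\to\Psi(c)\quad\text{in probability}.\tag{19}$$
Adding one dimension changes such a trace by at most one. By Lemma 4, we may therefore drop $\mathcal N_J$ and replace the knots by a Poisson process with intensity $\varrho=q\mu/\bar\mu$.

Fix $\epsilon\in(0,1)$ and define $\omega(z)$ by
$$F(\omega)=(1-\epsilon)\,c\,\varphi^{1-1/2m}/\bar\mu.$$
Work in $(\mathcal H_J,\|\cdot\|_\lambda)$, let $B_J$ represent $V$ there, and take
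$$x_z=\{\omega(z)\bar\mu/q\}^{1/2}\xi_z/\lambda.$$
In the notation of Lemma 5, $T=\mathsf X\mathsf X^*$, where $\mathsf Xf=\lambda^{-1}\int f(\omega\varphi)^{1/2}\xi_z\,dz$. The reproducing property gives
$$\mathsf X^*\mathsf X=\omega^{1/2}(\mathsf Y+\mathsf Y^2)\omega^{1/2},\qquad\mathsf X^*B_J\mathsf X=\omega^{1/2}\mathsf Y^2\omega^{1/2}.$$
Hence $\mathsf K=\mathsf X^*(I+T)^{-1}\mathsf X$, that is,
$$\mathsf K(z,z')=(q/\bar\mu)\{\varphi(z)\varphi(z')\}^{1/2}g_0(z,z').$$
Parts (a)–(c) of Lemma 6 now verify the hypotheses of Lemma 5.

The trace
$$\mathrm{tr}\,B_J\beta(T)=\mathrm{tr}\{(I+\mathsf X^*\mathsf X)^{-1}\mathsf X^*B_J\mathsf X\}$$
is the one in part (d), so it equals $\{\Psi((1-\epsilon)c)+o(1)\}\Lambda$. Part (b), applied to $\delta\omega$, gives $\mathrm{tr}\,\beta(\delta T)/\Lambda\to\int\varphi^{1/2m}F(\delta\omega)\,dz$. This limit tends to zero with $\delta$. In Lemma 5, let $n\to\infty$, then $\delta\to0$, and then $\epsilon\to0$. This proves (19).

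Apply (19) with $x\lambda$ in place of $\lambda$, for fixed $x>0$. It gives
$$x\,d_q(x\lambda)/\Lambda\to x^{1-1/2m}\Psi(cx^{1/2m})\quad\text{in probability}.$$
The left side is concave in $x$ and the limit is differentiable. Bounding the derivative at $x=1$ between difference quotients yields
$$\frac1\Lambda\sum_\nu\frac1{(1+\lambda\rho_{q,\nu})^2}\to\frac{(2m-1)\Psi(c)+c\Psi'(c)}{2m}\quad\text{in probability}.\tag{20}$$

Let $\Pi$ project on $\mathcal H_q$. By Lemma 2, up to errors of norm $o_p(\varepsilon_n)$,
$$\hat\eta_q-\eta_0=\Pi w+(\Pi\eta_\lambda-\eta_0),\qquad\hat\eta-\hat\eta_q=(I-\Pi)w+(I-\Pi)\eta_\lambda.$$
By (9), the last term of each expression has norm $O_p(b(\lambda))$. Apply (10) with $T=\Pi$, $T=B^{1/2}\Pi$ and $T=I-\Pi$. The respective traces are
$$d_q(\lambda),\qquad\sum_\nu(1+\lambda\rho_{q,\nu})^{-2},\qquad d(\lambda)-d_q(\lambda).$$
Also $\mathrm{SKL}(\eta_0,\hat\eta_q)=\{1+o_p(1)\}V(\hat\eta_q-\eta_0)$ by Lemma 2. The three formulas now follow from (19), (20) and Lemma 6(e).

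For $\hat\eta$, repeat the argument with $\Pi=I$, using Lemma 6(e) in place of (19). The case $c=\infty$ then follows from Theorem 1(ii). □

## Appendix C: proof of the knot thresholds

**Step 1: The event density and sufficiency.**

Let $T_j$ be the gaps of one subject and $S_j$ their partial sums. The density of $\mu$ is proportional to
$$e^{\eta_0(t)}\sum_{j\ge1}P(T_j\ge t,\ S_{j-1}+t\le C_1).$$
The sum is at least $P(T_1\ge t)P(C_1\ge t)$ and at most $P(C_1\ge t)\sum_jP(S_{j-1}\le1)$. Thus $\varphi(t)\asymp(1-t)^a$ for every bounded $\eta_0$. As $\varphi$ is bounded, Condition 2 holds with $r=2m$, by comparison with the uniform density (Gu 2013, Sect. 9.1).

Let $I\subset[0,1]$ be an interval of length $h=s^{1/(r+a)}$, and let $I'$ be its left half. On $I'$ we have $\varphi\ge h^a/C$. The rescaled Sobolev inequality gives
$$\sup_If^2\le C\Big\{h^{-1}\int_{I'}f^2+h^{r-1}J(f)\Big\}\le Ch^{-1-a}\|f\|_s^2.$$
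So (4) holds with $\alpha=(a+1)/(r+a)$ and $\gamma=0$. Since (5) holds at the given $\lambda$, Theorem 1 proves sufficiency in Theorem 3(i).

**Step 2: Test functions.**

Fix a nonzero $\psi\in C_c^\infty(0,1)$, and let $\psi_I$ be its affine copy on an interval $I$. We use two kinds of function $f$, each with a scale $s\le1$.

- The first kind is a multiple of $\psi_I$ with $I=[1-2h,1-h]$. Its scale is $s=h^{r+a}$.
- The second kind is a multiple of $\sum_I\psi_I$, over nonoverlapping intervals of length $h$ in $[0,1/2]$. Its scale is $s=h^r$.

Choose the multiple so that $\int f^2(1-t)^adt=s^p$. Scaling gives
$$J(f)\le Cs^{p-1},\qquad\int(f^{(r)})^2(1-t)^{-a}dt\le Cs^{p-2}.$$

Consider any density $\varphi\asymp(1-t)^a$. Integration by parts gives $\rho_\nu f_\nu=(-1)^m\int f^{(r)}\zeta_\nu\,dt$. By Bessel's inequality, $\sum_\nu\rho_\nu^2f_\nu^2\le Cs^{p-2}$. Hölder's inequality then gives
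$$\sum_\nu\rho_\nu^pf_\nu^2\le V(f)^{1-p/2}\Big(\sum_\nu\rho_\nu^2f_\nu^2\Big)^{p/2}\le C.$$

Let $f^{[1]},f^{[2]},\dots$ be such functions with disjoint supports and scales $s_i$. The series $\eta_0=\sum_i2^{-i}f^{[i]}$ converges in $\mathcal H$. By Step 1 and the triangle inequality, $\eta_0$ satisfies Condition 5 for its own event measure.

Between consecutive knots, any $g\in\mathcal H_q$ is a polynomial of degree at most $2m$. The $L^2$ distance from $\psi$ to these polynomials is positive. Hence, if at least half the intervals of $f^{[i]}$ have no knot in their interior,
$$V(g-\eta_0)\ge4^{-i}s_i^p/C\quad\text{for all }g\in\mathcal H_q.\tag{21}$$

**Step 3: Choice of scales.**

For necessity in (i), suppose $q\lambda^\alpha\to0$ along a subsequence. Along it, choose $h\to0$ with $qh^{a+1}\to0$ and $h^{r+a}/\lambda\to\infty$. Pass to a further subsequence $n_i$ on which $h_{i+1}\le h_i/2\le1/4$ and $4^{-i}(s_i/\lambda_{n_i})^p\to\infty$. Build $\eta_0$ from the corresponding functions of the first kind.

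The expected number of events in $[1-2h_i,1-h_i]$ is $O(n_ih_i^{a+1})$. The total number of events, divided by $n_i$, tends in probability to a positive constant. The chance that this interval contains a knot is therefore $O(qh_i^{a+1})+o(1)\to0$. By (21), the loss divided by $\lambda^p$ tends to infinity in probability along $n_i$.

For (ii), divide $[2^{-i-1},2^{-i}]$ into $2q_{n_i}$ equal intervals, and let $f^{[i]}$ be the corresponding function of the second kind. Since $q\lambda^{1/r}\to0$, we can choose increasing $n_i$ with $4^{-i}(s_i/\lambda_{n_i})^p\ge i$. Any $q_{n_i}$ knots miss the interiors of at least half of these intervals. So (21) gives $V(g-\eta_0)\ge i\lambda_{n_i}^p/C$ for every placement of the knots. □
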